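# A Bounding Chain for the Critical Ising Model: Exact Sampling in Near Linear Time on Free Boxes in Six or More Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Cluster algorithms were invented for use at the critical temperature, which is where they are hardest to analyze. We consider the zero field ferromagnetic Ising model on a box of $n$ nodes in $\mathbf Z^d$ with free boundary, at or above the critical temperature. For $d\ge6$ we draw exact samples in expected time $O(n\ln^4n)$, counting real arithmetic at unit cost. The algorithm is a bounding chain for a process that cools the model while remaining exactly in equilibrium. The same analysis shows that for $d\ge6$ Sweeny's chain, started from the empty edge set, mixes in $O(\ln^2n)$ sweeps. For $d\ge8$ we deduce that the stationary Swendsen-Wang chain decorrelates all bounded observables in $O(\ln^8n)$ steps.

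## 1. INTRODUCTION

Monte Carlo methods tend to be slowest at a phase transition. Correlations there extend across the whole system, and the number of sweeps needed by a chain that changes one spin at a time grows like a power of the system size. The cluster algorithms of Sweeny [22] and of Swendsen and Wang [23] were designed to fight this *critical slowing down*.

Huber [13] turned Swendsen-Wang into an exact sampler by means of a bounding chain, but his guarantees do not reach the critical point of the lattice. He closed by observing that Swendsen-Wang seems much faster than his analysis shows, and that the speed of Sweeny's chain was unknown. Polynomial bounds for both chains have since been found for the Ising model. They leave open whether critical slowing down can actually be removed.

We show that in high dimensions it can, up to logarithmic factors. All of our results concern the ferromagnetic Ising model with no external field. By a *box* we mean $\{1,\ldots,L\}^d$ with free boundary, so that $n=L^d$. The bounds for boxes hold uniformly over all temperatures at or above the critical one.

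1. On a box with $d\ge6$, an exact sample can be drawn in expected time $O(n\ln^4n)$. For $d=5$ the time is $O(n^{11/10}\ln^{7/2}n)$ (Theorem 5.1).
2. On any connected graph with $m$ edges and edge parameter $p\le2/3$, Sweeny's chain started from the empty set is within $\epsilon$ of stationarity after $O(\sqrt\nabla\,\ln^{3/2}(m/\epsilon))$ sweeps (Theorem 4.2). Here $\nabla$ is the triangle sum of the spin correlations. It is bounded on boxes with $d\ge7$.
3. On a box with $d\ge8$, Swendsen-Wang is within $\epsilon$ of stationarity after $O(\ln^8(nR/\epsilon))$ steps, provided that its initial distribution is at most $R$ times the stationary one (Theorem 6.1).

The second and third results are not bounds on mixing from the worst starting state.

A bounding chain normally traps a process with a fixed temperature and an unknown starting state. Ours traps a process with a known starting state and a falling temperature. Extra moves keep this process exactly in equilibrium as it cools. These moves are expensive to compute, but their rates are easy to bound, and the bounds are almost always enough to determine the final state.

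## 2. SWENDSEN-WANG AND SWEENY

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges, so that $n\le2m$. The Ising model at inverse temperature $\beta>0$ gives $\sigma\in\{-1,1\}^V$ probability proportional to $\exp(\beta\sum_{\{v,w\}\in E}\sigma_v\sigma_w)$. Set

$$p=1-e^{-2\beta},\qquad \lambda=\frac{p}{2(1-p)},\qquad r=\frac{\lambda}{1+\lambda}.$$

We assume throughout that $p\le2/3$, that is, $\lambda\le1$. This includes the critical value $p_c$ of $\mathbf Z^d$ for every $d\ge2$, since $p_c\le\sqrt2/(1+\sqrt2)$.

For $A\subseteq E$, let $\mathcal C_A$ be the set of components of $(V,A)$, and write $x\leftrightarrow y$ when $x$ and $y$ lie in the same component. The random cluster distribution is

$$\pi_\lambda(A)\propto p^{|A|}(1-p)^{m-|A|}2^{|\mathcal C_A|}\propto\lambda^{|A|}\,2^{|A|-n+|\mathcal C_A|}.$$

We drop the subscript when it is clear, and write $\pi[f]$ for the mean of $f$.

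Giving each component of $A\sim\pi$ an independent uniform sign produces an Ising sample. Conversely, keeping each edge whose endpoints agree with probability $p$ turns an Ising sample into a sample from $\pi$. A *Swendsen-Wang step* performs these two operations in turn. The first operation also shows that

$$g_\lambda(x,y):=\pi_\lambda(x\leftrightarrow y)=\mathbf E[\sigma_x\sigma_y].$$

We run *Sweeny's chain* in heat bath form and in continuous time, so that one unit of time is one sweep. Let $\kappa=2$ if the endpoints of $e$ are connected in $A\setminus\{e\}$, let $\kappa=1$ otherwise, and set

$$h_\lambda(e,A)=\frac{\kappa\lambda}{1+\kappa\lambda}.$$

At rate 1, each edge $e$ draws $U$ uniformly from $[0,1]$. It is then present if $U\le h_\lambda(e,A)$ and absent otherwise. Call the generator $H_\lambda$. This chain is reversible for $\pi_\lambda$. Since $h_\lambda$ increases with $A$, using the same random choices in two copies preserves inclusion. For $\lambda\le\lambda'\le1$,

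$$r\le h_\lambda\le\min\{2\lambda,\,2/3\},\qquad h_{\lambda'}-h_\lambda\ge\tfrac29(\lambda'-\lambda).\tag{1}$$

We use the standard comparison facts for this model [9]. The distribution $\pi_\lambda$ increases stochastically with $\lambda$. Given the states of the edges in a set $F$, the law of the other edges dominates the random cluster distribution of $(V,E\setminus F)$, with equality when all of $F$ is absent. In particular, lowering $\lambda$ or deleting edges can only lower $g_\lambda$.

For a symmetric nonnegative function $a$ on $V\times V$, the *triangle sum* is

$$\nabla(a)=\max_w\sum_{x,y}a(w,x)\,a(x,y)\,a(y,w).$$

We write $\nabla$ for $\nabla(g_\lambda)$.

Jerrum and Sinclair [15] gave the first polynomial time algorithm for the Ising model at all temperatures. Guo and Jerrum [11] proved that Sweeny's chain mixes in polynomial time, and a comparison of Ullrich [24] transfers this to Swendsen-Wang. Recently Feng, Guo, and Zhang [6, Section 4.1] showed that for every connected graph and every $p$, the copies of Sweeny's chain started at $\varnothing$ and at $E$ differ after $k$ edge updates with probability at most $2me^{-k/(2nm)}$. With coupling from the past (CFTP) [21], this gives exact samples after an expected $O(nm\ln n)$ updates. We will use their sampler as a subroutine.

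Near linear bounds are known at higher temperatures. Blanca et al. [4] show that Swendsen-Wang mixes on boxes in $O(\ln n)$ steps under strong spatial mixing, which fails at $p_c$. Miao [19] gives a near linear approximate sampler up to and including the uniqueness threshold of the regular tree, which for degree $2d$ lies strictly below $p_c$. At $p_c$ with $d\ge5$, Bauerschmidt and Dagallier [3] give a polynomial bound for the single spin chain. We know of no earlier near linear sampler for these boxes at $p_c$, whether exact or approximate.

Some restriction on the graph is needed for a result like Theorem 6.1. The autocorrelation time of Swendsen-Wang is at least of the order of the specific heat [16], and its critical mixing time on the complete graph has order $n^{1/4}$ [18].

## 3. A BOUNDING CHAIN FOR COOLING

### 3.1. The Cooling Process

We first write the derivative of $\pi_\lambda$ as the effect of single edge moves.

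Let $\Omega_{xv}$ be the family of edge sets whose odd degree nodes form the set $\{x\}\triangle\{v\}$. When $x=v$ this is the family $\Omega_0$ of even subgraphs. For $F\subseteq E$, let $Z(F)$ be the sum of $r^{|B|}$ over even $B\subseteq F$. For any edge set $B$, put $\mu(B)=r^{|B|}/Z(E)$, and form $B^+$ by adding each missing edge to $B$ independently with probability $r$.

If $x\leftrightarrow v$ in $A$, then by linear algebra over $\mathbf F_2$ exactly $2^{|A|-n+|\mathcal C_A|}$ members of $\Omega_{xv}$ are contained in $A$. Let $B_{xv}(A)$ be one of them, chosen uniformly. If $x\not\leftrightarrow v$, there are none. For every $B\subseteq A$ we have $\mu(B)\mathbf P(B^+=A)=r^{|A|}(1-r)^{m-|A|}/Z(E)$. Hence, for any function $\phi$,

$$\sum_{B\in\Omega_{xv}}\mu(B)\,\mathbf E\,\phi(B,B^+)=\sum_{A:\,x\leftrightarrow v}\pi(A)\,\mathbf E\,\phi(B_{xv}(A),A).\tag{2}$$

This is the coupling of Grimmett and Janson [10], in the form used in [6, 11]. In particular, $\mu(\Omega_{xv})=g(x,v)$.

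Fix a polynomial time rule that splits each even subgraph into edge-disjoint simple cycles and orients each cycle. For nodes $x,v$ on an oriented cycle $\gamma$, let $\gamma[x,v]$ be the set of edges from $x$ to $v$. It is empty if $x=v$.

A *triple* $(x,v,w)$ consists of a node $x$ and an edge $e=\{v,w\}$ oriented from $v$ to $w$. For $B,B'\in\Omega_{xv}$, the set $B\triangle B'$ is even. Say that $(B,B')$ *fits* the triple if one of the cycles $\gamma$ of $B\triangle B'$ has the following properties:

- it crosses $e$ from $v$ to $w$ and passes through $x$;
- the edge by which it leaves $x$ is not in $B\triangle\gamma[x,v]$.

We attach two probabilities $\alpha^\pm=\alpha^\pm(x,v,w;A)$ to each triple and state $A$. Both are 0 unless $x\leftrightarrow v$ in $A$. In that case draw $B=B_{xv}(A)$ and an independent $A'\sim\pi$.

- $\alpha^+$ is the probability that $x\leftrightarrow w$ in $A'$, that $B'=B_{xw}(A')$ omits $e$, and that $(B,B'\cup\{e\})$ fits the triple.
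- $\alpha^-$ is the probability that $x\leftrightarrow v$ in $A'$, that $e\in B$, and that $(B,B_{xv}(A'))$ fits the triple.

The first condition in each definition gives

$$\alpha^+\le g(x,w)\,1_{\{x\leftrightarrow v\text{ in }A\}},\qquad\alpha^-\le g(x,v)\,1_{\{x\leftrightarrow v\text{ in }A\}}.\tag{3}$$

Let $\Gamma_\lambda$ be the generator that

$$\text{adds }e\notin A\text{ at rate }r+r(1-r)\sum\alpha^+,\qquad\text{removes }e\in A\text{ at rate }(1-r)^2\sum\alpha^-.$$

Both sums run over all $x$ and both orientations of $e$.

**Lemma 3.1.** *For every function $f$ of edge sets, $\lambda\frac{d}{d\lambda}\pi_\lambda[f]=\pi_\lambda[\Gamma_\lambda f]$.*

Unwinding the cycles of a symmetric difference goes back to [15]. Its use for this derivative, which is the covariance of $f$ with the number of edges, is due to Feng, Guo, and Zhang [6]. They bound $\mu(\Omega_{xv})$ by 1 and obtain an inequality with a factor of $n$. We need an identity, and we need the weights in (3).

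*Proof.* Let $D_ef(A)=f(A\cup\{e\})-f(A\setminus\{e\})$ and $\hat f(B)=\mathbf Ef(B^+)$. By (2), $\pi[f]=\sum_{B\in\Omega_0}\mu(B)\hat f(B)$. We have $\lambda\,dr/d\lambda=r(1-r)$ and

$$(1-r)\frac{\partial}{\partial r}\hat f(B)=\sum_e\mathbf E\big[1_{\{e\notin B^+\}}D_ef(B^+)\big].$$

Differentiating both $\hat f$ and $\mu$ therefore gives

$$\lambda\frac{d}{d\lambda}\pi[f]=r\sum_e\pi\big[1_{\{e\notin A\}}D_ef\big]+(1-r)J,\tag{4}$$

where

$$J=\sum_{B,B'\in\Omega_0}\mu(B)\mu(B')\,\hat f(B)\,(|B|-|B'|).$$

Now $|B|-|B'|$ is the sum of $|\gamma\cap B|-|\gamma\setminus B|$ over the cycles $\gamma$ of $B\triangle B'$. The involution $(B,B',\gamma)\mapsto(B\triangle\gamma,B'\triangle\gamma,\gamma)$ preserves $B\triangle B'$ and $\mu(B)\mu(B')$, and it exchanges $|\gamma\cap B|$ with $|\gamma\setminus B|$. Thus

$$J=\sum_{B,B'\in\Omega_0}\mu(B)\mu(B')\sum_\gamma|\gamma\setminus B|\,\big(\hat f(B\triangle\gamma)-\hat f(B)\big).$$

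The factor $|\gamma\setminus B|$ counts the nodes $x$ that $\gamma$ leaves by an edge outside $B$. For each such $x$, write the last difference as a telescoping sum, flipping the edges of $\gamma$ in order starting from $x$. Just before the edge $e$ from $v$ to $w$ is flipped, the current set is $B\triangle\gamma[x,v]$.

Fix the triple $(x,v,w)$. The map $(B,B')\mapsto(B\triangle\gamma[x,v],\,B'\triangle\gamma[x,v])$ preserves the product of the weights. It also preserves the symmetric difference, from which $\gamma$ can be recovered. It is therefore a bijection from the pairs contributing to this triple onto the pairs in $\Omega_{xv}\times\Omega_{xv}$ that fit it. So

$$J=\sum_{(x,v,w)}\ \sum_{(B,B')\text{ fits}}\mu(B)\mu(B')\,\big(\hat f(B\triangle\{e\})-\hat f(B)\big).$$

If $e\notin B$, the last difference is $\mathbf E[1_{\{e\notin B^+\}}D_ef(B^+)]$. In this case $e\in B'$, the set $B'\setminus\{e\}$ lies in $\Omega_{xw}$, and $\mu(B')=r\mu(B'\setminus\{e\})$. If $e\in B$, the difference is $-(1-r)\mathbf E[D_ef(B^+)]$. Applying (2) to each member of the pair yields

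$$J=\sum_{(x,v,w)}\pi\Big[\big(r\alpha^+1_{\{e\notin A\}}-(1-r)\alpha^-1_{\{e\in A\}}\big)D_ef\Big].$$

Substituting this in (4) proves the lemma. ∎

A *schedule* is a continuous, nondecreasing, piecewise smooth function $\lambda(t)$ with values in $(0,1]$. Write $u(t)=\lambda'(t)/\lambda(t)$. The *cooling process* with speed $s(t)\ge0$ starts from $X_0\sim\pi_{\lambda(0)}$ and has generator

$$s(t)H_{\lambda(t)}+u(t)\Gamma_{\lambda(t)}.$$

Since $\pi_\lambda H_\lambda=0$, Lemma 3.1 says that $\pi_{\lambda(t)}$ solves the forward equation of this process. Hence

$$X_t\sim\pi_{\lambda(t)}\quad\text{for every }t.\tag{5}$$

To bound the rates of the extra moves, define the *load* of a state by

$$M_a(A)=\max_{w\in V}\ \max_{C\in\mathcal C_A}\ \sum_{x\in C}a(x,w).$$

The load increases with $A$. If $a\ge g_\lambda$, then $M_a\ge1$, and (3) shows that

$$\Gamma_\lambda\text{ adds any given edge at rate}\le3\lambda M_a(A),\text{ and removes it at rate}\le2M_a(A).\tag{6}$$

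### 3.2. The Bounding Chain

The bounding chain uses only upper estimates of the correlations. An *envelope* for a schedule is a family of symmetric functions $a_t$, piecewise constant in $t$, with

$$\max\{2g_{\lambda(t)}(x,y),\,1/n\}\le a_t(x,y)\le2.$$

As in [13], the chain keeps a set $Y$ of edges known to be present, and a set $W\supseteq Y$ of edges that may be present. Each line below is driven by independent Poisson clocks, and $u$, $r$, and $h$ take their values at the current time $t$.

**Cooling Bounding Chain:** $(Y,W)$

1. **For** each edge $e$, at rate 1: choose $U$ uniformly from $[0,1]$. Let $e\in Y$ if and only if $U\le h(e,Y)$, and let $e\in W$ if and only if $U\le h(e,W)$.
2. **For** each edge $e$, at rate $ur$: add $e$ to $Y$ and to $W$.
3. **For** each triple $(x,v,w)$, at rate $ur(1-r)a_t(x,w)$: if $x\leftrightarrow v$ in $W$, add $\{v,w\}$ to $W$.
4. **For** each triple $(x,v,w)$, at rate $u(1-r)^2a_t(x,v)$: if $x\leftrightarrow v$ in $W$, remove $\{v,w\}$ from $Y$.

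The same clocks drive a cooling process $X$ of speed 1. In lines 1 and 2 we treat $X$ just as we treat $Y$ and $W$. In line 3 we add $\{v,w\}$ to $X$ with probability $\alpha^+(x,v,w;X)/a_t(x,w)$. In line 4 we remove it with probability $\alpha^-(x,v,w;X)/a_t(x,v)$. By (3) these probabilities are at most $1/2$, and the resulting generator is $H_{\lambda(t)}+u(t)\Gamma_{\lambda(t)}$.

Lines 1 and 2 preserve inclusion. Lines 3 and 4 can change $X$ only if $x\leftrightarrow v$ in $X$. Then $x\leftrightarrow v$ in $W$ as well, and the bounds allow for the change. So if we start with $Y_0=X_0=W_0$,

$$Y_t\subseteq X_t\subseteq W_t\quad\text{for every }t.\tag{7}$$

Whenever $Y_t=W_t$, we know $X_t$ without having evaluated any $\alpha^\pm$.

## 4. BOUNDING CHAIN RUNNING TIME

Fix the target $\lambda\le1$, a number $0<\delta\le1/4$, and a symmetric function $a$ with $g_\lambda\le a\le2$. Set

$$K=6\sqrt{\nabla(a)\ln(m/\delta)},\qquad T=162K\ln(m^2/\delta).$$

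We use the schedule $\lambda(t)=\lambda\rho(t)$, where

$$\rho(t)=\frac1{1+(m^2/\delta)e^{-t/(81K)}},\qquad 0\le t\le T.$$

On this interval

$$u=\frac{1-\rho}{81K},\qquad\rho(0)=1-\rho(T)\le\frac{\delta}{m^2}.\tag{8}$$

On $[T,T+1]$ we let $\ln\rho$ rise linearly to 0, so that $u\le\delta/m^2$ there and $\lambda(T+1)=\lambda$.

**Theorem 4.1.** *Let $a_t\le a$ be an envelope for this schedule, and start the bounding chain from $Y_0=W_0\sim\pi_{\lambda(0)}$. Then $Y_{T+1}=W_{T+1}$ with probability at least $1-20\delta$.*

The same argument applies to Sweeny's chain itself, run at the fixed parameter $\lambda$. No envelope is needed for this.

**Theorem 4.2.** *Let $G$ be connected and $p\le2/3$. Take $a=g_\lambda$, so that $T=O(\sqrt\nabla\,\ln^{3/2}(m/\delta))$ with an absolute constant. Let $S$ and $S^*$ be copies of Sweeny's chain that use the same random choices, with $S_0=\varnothing$ and $S_0^*\sim\pi_\lambda$. Then $\mathbf P(S_t\ne S_t^*)\le4\delta$ for all $t\ge T$. In particular, the law of $S_t$ is then within $4\delta$ of $\pi_\lambda$ in total variation.*

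Both proofs rest on two lemmas. The first says that the load stays small, even though the components may be very large.

**Lemma 4.3.** *With probability at least $1-\delta/m$, a stationary Sweeny chain $S^*$ has $M_a(S_t^*)\le K$ for all $t\le T$.*

*Proof.* Fix $w$. Let $\Phi=\sum_xa(x,w)\sigma_x$ and $a(C)=\sum_{x\in C}a(x,w)$. Then $\Phi$ has mean 0 and variance at most $\nabla(a)$. By the inequality of Griffiths, Hurst, and Sherman [8], the third derivative of $\ln\mathbf Ee^{\theta\Phi}$ is nonpositive for $\theta\ge0$. This gives the Gaussian bound $\mathbf Ee^{\theta\Phi}\le e^{\theta^2\nabla(a)/2}$ (see also [20]).

On the other hand, the components receive independent signs, so

$$\mathbf Ee^{\theta\Phi}=\pi\Big[\prod_{C\in\mathcal C_A}\cosh(\theta a(C))\Big]\ge\tfrac12e^{\theta K}\,\pi\big(\max_Ca(C)>K\big).$$

Taking $\theta=K/\nabla(a)$ and summing over $w$ gives

$$\pi(M_a>K)\le2ne^{-K^2/(2\nabla(a))}=2n(\delta/m)^{18}.$$

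Given the update times, each state visited by $S^*$ has law $\pi$. The expected number of updates is $mT$, so the failure probability is at most $2n(1+mT)(\delta/m)^{18}$. Since $\nabla(a)\le8n^2\le32m^2$, we have $T\le12000(m/\delta)^2$. As $m/\delta\ge4$, the failure probability is below $\delta/m$. ∎

The second lemma is the usual coupling of jump rates.

**Lemma 4.4.** *Consider two finite Markov jump processes with bounded, time dependent rates. Suppose that their states determine edge sets $A$ and $A'$, and that each jump changes these sets by at most one edge. Call certain pairs of states good. Assume that at every good pair with $A\subseteq A'$,*

- *each $e\notin A'$ is added to $A'$ at least as fast as to $A$;*
- *each $e\in A$ is removed from $A$ at least as fast as from $A'$.*

*Then the processes can be coupled so that an initial inclusion $A\subseteq A'$ persists as long as the pair remains good.*

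*Proof.* Inclusion can be broken only by adding some $e\notin A'$ to $A$, or by removing some $e\in A$ from $A'$. The assumptions let us match each such jump with a simultaneous jump of the other process that makes the same change. Run the unmatched rates independently. ∎

Finally, $\pi_{\lambda\rho}(A)\ge\rho^m\pi_\lambda(A)$ for all $A$ when $\rho\le1$. Therefore

$$\pi_{\lambda\rho}[\,|A|\,]\ge\pi_\lambda[\,|A|\,]-m^2(1-\rho).\tag{9}$$

*Proof of Theorem 4.1.* We bound $\mathbf E|W_T|$ from above and $\mathbf E|Y_T|$ from below.

First compare $W$ with a stationary Sweeny chain $S^*$ at parameter $\lambda$. Since $\lambda(0)\le\lambda$, we may start with $W_0\subseteq S_0^*$. Call a pair good if $M_a(S^*)\le K$. At a good pair with $W\subseteq S^*$ we also have $M_a(W)\le K$. By (1) and (8), lines 1–3 then add $e$ to $W$ at rate at most

$$h_{\lambda\rho}(e,W)+3u\lambda\rho K\le h_{\lambda\rho}(e,W)+\tfrac29\lambda(1-\rho)\le h_\lambda(e,S^*).\tag{10}$$

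An edge $e\in W$ is removed at rate $1-h_{\lambda\rho}(e,W)\ge1-h_\lambda(e,S^*)$. By Lemmas 4.3 and 4.4, with probability at least $1-\delta/m$ we have $W_t\subseteq S_t^*$ and $M_a(W_t)\le K$ for all $t\le T$. In particular,

$$\mathbf E|W_T|\le\pi_\lambda[\,|A|\,]+\delta.$$

Next compare $Y$ with a second cooling process $X'$ that lags behind the first. Give it the schedule $\lambda\rho(t)^2$, whose logarithmic derivative is $2u$, and the speed $1+6Ku$. We may start with $X_0'\subseteq Y_0$. Call a pair good if $M_a(W)\le K$, and consider a good pair with $X'\subseteq Y$. By (1), (6), and (8), an edge $e\notin Y$ is added to $X'$ at rate at most

$$\begin{aligned}(1+6Ku)\,h_{\lambda\rho^2}(e,Y)+6Ku\lambda\rho^2&\le h_{\lambda\rho^2}(e,Y)+18Ku\lambda\rho^2\\&\le h_{\lambda\rho^2}(e,Y)+\tfrac29\lambda\rho(1-\rho)\\&\le h_{\lambda\rho}(e,Y).\end{aligned}$$

Line 1 alone adds $e$ to $Y$ at this last rate. Since $1-h\ge1/3$, an edge $e\in X'$ is removed from $X'$ at rate at least

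$$(1+6Ku)\big(1-h_{\lambda\rho}(e,Y)\big)\ge1-h_{\lambda\rho}(e,Y)+2Ku.$$

This is at least the rate at which lines 1 and 4 remove $e$ from $Y$.

By the first part, the pair stays good up to time $T$ with probability at least $1-\delta/m$. Lemma 4.4, together with (5), (8), and (9), now gives

$$\mathbf E|Y_T|\ge\mathbf E|X_T'|-\delta\ge\pi_\lambda[\,|A|\,]-3\delta.$$

Hence $\mathbf P(Y_T\ne W_T)\le\mathbf E|W_T\setminus Y_T|\le4\delta$.

Once $Y=W$, only lines 3 and 4 can separate them. There are $2mn\le4m^2$ triples, and each has two clocks of rate at most $2u$. So the probability that one of these clocks rings during $[T,T+1]$ is at most $16\delta$. ∎

*Proof of Theorem 4.2.* Let $X$ be the cooling process with schedule $\lambda\rho(t)$ and speed 1. By (1) and (8), $X_0=\varnothing$ with probability at least $1-2\delta/m$.

Compare $X$ with $S$, calling a pair good if $M_a(S)\le K$. At a good pair with $X\subseteq S$, the bound (6) and the calculation (10) give the first condition of Lemma 4.4. The second holds because $1-h_{\lambda\rho}(e,X)\ge1-h_\lambda(e,S)$.

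Since $S_t\subseteq S_t^*$, Lemma 4.3 shows that the pair stays good up to time $T$ with probability at least $1-\delta/m$. Thus $X_T\subseteq S_T$ with probability at least $1-3\delta/m$. By (5) and (9),

$$\mathbf E|S_T|\ge\mathbf E|X_T|-3\delta\ge\mathbf E|S_T^*|-4\delta.$$

It follows that $\mathbf P(S_T\ne S_T^*)\le4\delta$. After meeting, the two copies stay together. ∎

## 5. EXACT SAMPLES ON THE LATTICE

From now on $G$ is the box $\{1,\ldots,L\}^d$ with nearest neighbor edges and $L\ge2$. Constants depend only on $d$. Write $|x|$ for the maximum norm, and $\|x\|=\max\{1,|x|\}$.

We need one lattice estimate, due to Duminil-Copin and Panis [5]; see also [17, Eq. (1.6)]. For $d\ge5$ there are constants $c_0,c_1>0$ such that for all $\beta\le\beta_c$,

$$g(x,y)\le c_0\|x-y\|^{2-d}\exp\big(-c_1\sqrt{\beta_c-\beta}\,|x-y|\big).\tag{11}$$

Their bound is for the infinite lattice, and it passes to boxes by monotonicity. We also use the elementary convolution bound

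$$\sum_{z\in\mathbf Z^d}\|x-z\|^{2-d}\|z-y\|^{2-d}=O(\|x-y\|^{4-d}),\qquad d\ge5.\tag{12}$$

If $a(x,y)=O(\|x-y\|^{2-d})$, then (12) gives $\nabla(a)=O\big(\sum_{|y|\le L}\|y\|^{6-2d}\big)$. That is,

$$\nabla(a)=\begin{cases}O(L),&d=5,\\O(\ln L),&d=6,\\O(1),&d\ge7.\end{cases}\tag{13}$$

So for $p\le p_c$, Theorem 4.2 shows that Sweeny's chain mixes from $\varnothing$ in $O(\ln^2n)$ sweeps when $d=6$, and in $O(\ln^{3/2}n)$ sweeps when $d\ge7$.

In measuring time we charge unit cost for real arithmetic, elementary functions, and uniform random numbers. The constants of (11) are built into the algorithm.

**Theorem 5.1.** *Fix $d\ge5$. There is an algorithm which, given $L$ and $0<\beta\le\beta_c$, returns an exact sample from the zero field Ising model on $\{1,\ldots,L\}^d$ with free boundary. Its expected running time is $O(n^{11/10}\ln^{7/2}n)$ for $d=5$, $O(n\ln^4n)$ for $d=6$, and $O(n\ln^{7/2}n)$ for $d\ge7$.*

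*Proof.* Take $\delta=n^{-c}$, where the constant $c$ is chosen at the end. Use the schedule of Section 4 with

$$a(x,y)=\min\{2,\ 1/n+2c_0\|x-y\|^{2-d}\}.$$

Since $1/n\le\|x-y\|^{2-d}$ in the box, (13) applies to this $a$.

Divide $[0,T]$ into $O(\ln n)$ phases, where phase $j$ consists of the times with $2^{-j-1}<1-\rho\le2^{-j}$. The inverse temperature at time $t$ is $\beta(t)=\frac12\ln(1+2\lambda\rho)$. Because $\lambda$ is at most its critical value $\lambda_c$,

$$\beta_c-\beta(t)\ge\frac{\lambda_c(1-\rho)}{1+2\lambda_c}.$$

By (11), there is therefore a constant $c_2>0$ such that

$$a_t(x,y)=\min\big\{2,\ 1/n+2c_0\|x-y\|^{2-d}\exp(-c_22^{-j/2}|x-y|)\big\}$$

is an envelope in phase $j$. For $t>T$ take $a_t=a$.

**Exact Sampler:** $(L,\beta)$

1. **Draw** $X_0\sim\pi_{\lambda(0)}$, and set $Y_0\leftarrow X_0$ and $W_0\leftarrow X_0$.
2. **Run** the bounding chain to time $T+1$, recording its clock rings and uniforms.
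3. **If** $Y_{T+1}=W_{T+1}$, set $A\leftarrow Y_{T+1}$.
4. **Else** run $X$ from $X_0$ along the recorded rings and uniforms, and set $A\leftarrow X_{T+1}$.
5. **Give** each component of $A$ an independent uniform sign.

Imagine that $X$ is run whether or not line 4 is reached. By (7), $A=X_{T+1}$ in both cases. By (5), $A$ then has law exactly $\pi_\lambda$, so the output is exact. It remains to bound the cost.

Line 1 uses rejection. Propose a set by including each edge independently with probability $2\lambda(0)/(1+2\lambda(0))$, and accept a proposal with $k$ components with probability $2^{k-n}$. The empty set is proposed at least half the time and is always accepted. Lines 1 and 5 thus take expected time $O(n)$.

For line 2 we must generate the clocks of the triples without listing all the triples. The envelope depends only on the displacement between its arguments. In phase $j$, its sum over displacements of norm less than $L$ is $O(2^j)$, while $u\le2^{-j}$. For each oriented edge, each displacement, and each of the two kinds of clock, generate candidate rings at rate $2^{-j}a_t$. Discard candidates with $x$ outside the box, and thin the rest to their correct rates.

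The total rate of candidates is $O(m)$. A table of partial sums, built in time $O(n)$ per phase, produces each one in time $O(\ln n)$. On $[T,T+1]$ the same method works with $\delta/m^2$ in place of $2^{-j}$. The clocks of the edges also have total rate $O(m)$.

Each ring requires a bounded number of edge insertions, edge deletions, and connectivity queries in $Y$ and $W$. The data structure of [12] supports these in amortized time $O(\ln^2n)$. So line 2 takes expected time

$$O(mT\ln^2n)=O\big(n\sqrt{\nabla(a)}\,\ln^{7/2}n\big),$$

which by (13) is the claimed bound.

Line 4 needs coins with success probabilities $\alpha^\pm/a_t$. A coin with probability $\alpha^\pm$ can be tossed straight from the definition. We draw $A'$ by CFTP as in Section 2, and draw the two uniform subgraphs by Gaussian elimination. This takes expected time polynomial in $n$, uniformly in the temperature.

To rescale the coin we use Huber's Bernoulli factory [14]. Given $\theta>1$ and a coin of unknown probability $q$ with $\theta q\le1/2$, it produces a coin of probability exactly $\theta q$ from an expected $O(\theta)$ tosses. Here $\theta=1/a_t\le n$, and if $\theta\le1$ ordinary thinning suffices. Each ring is therefore processed in expected time $O(n^{c_3})$ whatever the current state, where $c_3$ does not depend on $c$.

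The number of rings is Poisson with mean $O(mT)$. By Theorem 4.1 and the Cauchy–Schwarz inequality, line 4 contributes $O(n^{c_3}mT\sqrt\delta)$ to the expected time. This is $O(1)$ when $c$ is large enough. ∎

The device of calling a slow exact routine with very small probability also appears in [7]. The table compares expected times for an exact sample at $\beta_c$, omitting constant factors.

| | $d=5$ | $d=6$ | $d\ge7$ |
|---|---|---|---|
| CFTP with the bound of [6] | $n^2\ln^3n$ | $n^2\ln^3n$ | $n^2\ln^3n$ |
| Theorem 5.1 | $n^{11/10}\ln^{7/2}n$ | $n\ln^4n$ | $n\ln^{7/2}n$ |

## 6. SWENDSEN-WANG AT THE CRITICAL POINT

Let $P$ be the transition matrix of Swendsen-Wang on edge sets.

**Theorem 6.1.** *For each $d\ge8$ there is a constant $c$ such that on every box with free boundary, for all $p\le p_c$, all $0<\epsilon<1$, and all functions $f$ with $|f|\le1$,*

$$\mathrm{Var}_\pi(P^kf)\le\epsilon\qquad\text{whenever }k\ge c\ln^8(n/\epsilon).$$

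*Consequently, from any initial distribution $\xi\le R\pi$, the chain is within $\epsilon$ of $\pi$ in total variation after $O(\ln^8(nR/\epsilon))$ steps.*

The general comparison in [24] measures a Swendsen-Wang step against a single edge update. We need to measure it against a whole sweep. The price for this will be $N(A)$, the largest number of edges of $G$ joining two distinct components of $A$. The next three lemmas show that $N$ is usually small.

The first uses Aizenman's random walk representation [1]. The second is in the spirit of the tree graph bounds of Aizenman and Newman [2] for independent percolation.

**Lemma 6.2.** *For any nodes $y$ and $x$ there are weights $\nu(\gamma)\ge0$ on the trails from $y$ to $x$ with the following properties.*

*(a) For every increasing $f\ge0$,*

$$\pi[1_{\{y\leftrightarrow x\}}f(A)]\le\sum_\gamma\nu(\gamma)\,\pi[f(A\cup\gamma)].$$

*(b) For $j\ge0$ and nodes $z_1,\ldots,z_j$, not necessarily distinct, the trails whose first visits to these nodes occur in this order have total weight at most $g(y,z_1)g(z_1,z_2)\cdots g(z_j,x)$.*

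*Proof.* Order the edges. Given $B\in\Omega_{yx}$, walk from $y$ as follows. At the current node, inspect the uninspected incident edges in order until one in $B$ is found, and cross it. Stop on first reaching $x$. By parity the walk cannot get stuck earlier.

The resulting trail $\gamma$ determines the set $\bar\gamma$ of inspected edges. The sets $B$ that produce $\gamma$ are exactly the unions of $\gamma$ with an even subset of $E\setminus\bar\gamma$. The same rule can be run in any edge set $F$. For each trail that it can produce there, put

$$\nu_F(\gamma)=r^{|\gamma|}\,Z(F\setminus\bar\gamma)/Z(F),$$

and let $\nu=\nu_E$.

By (2), the total $\nu_F$ weight of the trails between two nodes is the probability that those nodes are connected in the model on $(V,F)$. This is at most $g$. The weights also factor under concatenation:

$$\nu_F(\gamma_1\gamma_2)=\nu_F(\gamma_1)\,\nu_{F\setminus\bar\gamma_1}(\gamma_2).$$

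For (b), cut the trail at its first visits to the $z_i$, and sum over the pieces from last to first.

By (2), the left side of (a) is $\sum_{B\in\Omega_{yx}}\mu(B)\mathbf Ef(B^+)$. The sets $B$ that produce $\gamma$ have total weight $\nu(\gamma)$. Given $\gamma$, the set $B^+$ is the union of three parts: $\gamma$ itself, an independent subset of $\bar\gamma$ of density $r$, and a random cluster sample on $E\setminus\bar\gamma$. The union of the last two parts is dominated by $\pi$. To see this, reveal the edges of $\bar\gamma$ first, using $h\ge r$, and then apply the comparison facts of Section 2. This proves (a). ∎

For a function $q\ge0$ on $V$, write

$$q(S)=\sum_{x\in S}q(x),\qquad\langle q\rangle=\max_{z\in V}\sum_xq(x)\|x-z\|^{4-d}.$$

Let $C_S$ be the set of nodes connected to the node set $S$ in $A$, and write $C_v$ when $S=\{v\}$.

**Lemma 6.3.** *For $d\ge5$ there is a constant $c$ such that for all $p\le p_c$, all $q\ge0$, all nodes $v$, and all integers $k\ge1$,*

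$$\pi\big(q(C_v)>ck^2\langle q\rangle\big)\le e^{-k}.$$

*Proof.* Let $\psi(x,y)=c_0\|x-y\|^{2-d}$, so that $g\le\psi$. Put $\phi(z)=\sum_x\psi(z,x)q(x)$. One of $\|y-z\|$ and $\|z-x\|$ is at least $\|y-x\|/2$, so

$$\psi(y,z)\psi(z,x)\le2^{d-2}\psi(y,x)\big(\psi(y,z)+\psi(z,x)\big).$$

Together with (12), this gives a number $b=O(\langle q\rangle)$ such that for all $x,y\in V$,

$$\phi(y)\le b,\qquad\sum_{z\in V}\psi(y,z)\phi(z)\psi(z,x)\le b\,\psi(y,x).$$

Let $\phi(\gamma)$ be the sum of $\phi$ over the set $V(\gamma)$ of nodes of a trail from $y$ to $x$. Expand $\phi(\gamma)^j$, sort the $j$ nodes by first visit, and apply Lemma 6.2(b). This gives

$$\sum_\gamma\nu(\gamma)\phi(\gamma)^j\le j!\,b^j\psi(y,x)\le(kb)^j\psi(y,x),\qquad0\le j\le k.\tag{14}$$

We claim that $\pi[q(C_S)^k]\le(\phi(S)+k^2b)^k$ for every node set $S$. This is trivial for $k=0$. For the induction step, note that if $\gamma$ starts in $S$, then the nodes connected to $S$ in $A\cup\gamma$ form the set $C_{S\cup V(\gamma)}$. Using Lemma 6.2(a), then the induction hypothesis, and then (14) with the binomial theorem,

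$$\begin{aligned}\pi[q(C_S)^k]&\le\sum_{y\in S}\sum_xq(x)\,\pi\big[1_{\{y\leftrightarrow x\}}q(C_S)^{k-1}\big]\\&\le\sum_{y\in S}\sum_xq(x)\sum_\gamma\nu(\gamma)\big(\phi(S)+\phi(\gamma)+(k-1)^2b\big)^{k-1}\\&\le\phi(S)\big(\phi(S)+kb+(k-1)^2b\big)^{k-1}.\end{aligned}$$

Since $k+(k-1)^2\le k^2$, the claim follows. In particular $\pi[q(C_v)^k]\le(2k^2b)^k$, and Markov's inequality finishes the proof. ∎

**Lemma 6.4.** *For $d\ge8$ there is a constant $c$ such that for all $p\le p_c$ and all integers $k\ge1$,*

$$\pi(N>ck^4\ln n)\le2n^2e^{-k}.$$

*Proof.* For $z\in V$, let $q_z(x)=\|x-z\|^{4-d}$. By the Cauchy–Schwarz inequality and $d\ge8$,

$$\langle q_z\rangle\le\sum_{|x|\le L}\|x\|^{8-2d}=O(\ln n).$$

Apply Lemma 6.3 to every $q_z$ and every $v$. With probability at least $1-n^2e^{-k}$, every component $C$ satisfies $\langle1_C\rangle=O(k^2\ln n)$.

Now fix $v$ and $w$. Condition on $C_v=C$, where $C$ satisfies this bound and $w\notin C$. The edges inside $V\setminus C$ then have the random cluster distribution of the induced graph, which is dominated by $\pi$.

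Let $q(y)$ be the number of neighbors of $y$ in $C$. The number of edges of $G$ joining $C$ to $C_w$ is $q(C_w)$, and $\langle q\rangle\le2d\cdot2^{d-4}\langle1_C\rangle$. Since $q(C_w)$ increases with $A$, Lemma 6.3 shows that it is $O(k^4\ln n)$ except with conditional probability $e^{-k}$. Sum over $v$ and $w$. ∎

*Proof of Theorem 6.1.* Put $\delta=\epsilon/40$ and $\ell=\ln(n/\epsilon)$. By (13), the time in Theorem 4.2 is $T=O(\ell^{3/2})$. By Lemma 6.4, there is $N_0=O(\ell^5)$ with $\pi(N>N_0)\le\delta/(mT)$.

Replacing $f$ by $(f-\pi[f])/2$, we may assume that $\pi[f]=0$ and $|f|\le1$. These properties pass to every $P^kf$, and it suffices to show that $\pi[(P^kf)^2]\le10\delta$.

Sweeny's chain has Dirichlet form

$$\mathcal E(f)=-\pi[fHf]=\sum_e\pi\big[1_{\{e\notin A\}}h(e,A)(D_ef)^2\big].$$

By reversibility and the inequality $1-e^{-x}\le x$, we have $\pi[f^2]\le T\mathcal E(f)+\mathbf E[f(S_0^*)f(S_T^*)]$. In Theorem 4.2 the state $S_T$ is independent of $S_0^*$, so $\mathbf E[f(S_0^*)f(S_T)]=0$. Since $S_T=S_T^*$ with probability at least $1-4\delta$,

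$$\pi[f^2]\le T\mathcal E(f)+8\delta.\tag{15}$$

We next bound $\mathcal E(Pf)$. Let $\tilde f(\sigma)$ be the mean of $f$ after edges are drawn from the spins $\sigma$. Then $Pf(A)=\mathbf E[\tilde f(\sigma)\mid A]$, where the signs $\sigma_C$ of the components of $A$ are independent and uniform.

Let $e\notin A$. If $e$ lies within a component, then $D_ePf(A)=0$. If $e$ joins two components $C$ and $C'$, adding it conditions their signs to agree, so

$$D_ePf(A)=\mathbf E[\tilde f(\sigma)\,\sigma_C\sigma_{C'}\mid A].$$

Given $A$, the products $\sigma_C\sigma_{C'}$ for distinct unordered pairs are orthonormal and have mean 0. Each pair is joined by at most $N(A)$ edges, so Bessel's inequality gives

$$\sum_{e\notin A}(D_ePf(A))^2\le N(A)\,\mathrm{Var}(\tilde f\mid A).$$

The mean of this conditional variance is $\mathbf E[\tilde f^2]-\pi[(Pf)^2]$, and $\mathbf E[\tilde f^2]\le\pi[f^2]$. On the event $N>N_0$, the right side of the last display is at most $m$. Therefore

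$$\mathcal E(Pf)\le N_0\big(\pi[f^2]-\pi[(Pf)^2]\big)+\delta/T.\tag{16}$$

Write $v_k=\pi[(P^kf)^2]$. Applying (15) to $P^{k+1}f$ and (16) to $P^kf$ gives $v_{k+1}\le TN_0(v_k-v_{k+1})+9\delta$. Equivalently,

$$v_{k+1}-9\delta\le\frac{TN_0}{1+TN_0}\,(v_k-9\delta).$$

Thus $v_k\le10\delta$ once $k\ge(1+TN_0)\ln(1/\delta)$, and this threshold is $O(\ell^8)$.

Finally, if $\xi\le R\pi$, then $|\xi[P^kf]-\pi[f]|^2\le R\,\mathrm{Var}_\pi(P^kf)$ for every $f$. The last assertion follows by using $\epsilon^2/R$ in place of $\epsilon$. ∎

## 7. CONCLUSIONS

A bounding chain can absorb uncertainty about the moves of a process as well as about its starting state. For the zero field Ising model on free boxes with $d\ge6$, this gives exact samples at the critical point for a polylogarithmic cost per spin. For $d\ge8$ the same analysis shows that stationary Swendsen-Wang decorrelates bounded observables in polylogarithmic time.

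The method is limited by the triangle sum. Our bound on it grows polynomially when $d=5$. On the critical torus with $d\ge5$ the sum is at least of order $\sqrt n$, by the lower bound on correlations in [17]. Our argument therefore does not give near linear time in these cases.

We have not shown that Sweeny's chain started from the full edge set mixes in polylogarithmically many sweeps. Such a bound would make ordinary CFTP near linear as well. For Swendsen-Wang, Theorem 6.1 leaves out dimensions six and seven and arbitrary starting states. Lemma 3.1 relies on even subgraphs, so other values of $Q$ in the Potts model would need a different cooling process.

## REFERENCES

[1] M. Aizenman, Geometric analysis of $\varphi^4$ fields and Ising models, Commun Math Phys 86 (1982), 1–48.

[2] M. Aizenman and C. M. Newman, Tree graph inequalities and critical behavior in percolation models, J Stat Phys 36 (1984), 107–143.

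[3] R. Bauerschmidt and B. Dagallier, Log-Sobolev inequality for near critical Ising models, Commun Pure Appl Math 77 (2024), 2568–2576.

[4] A. Blanca, P. Caputo, D. Parisi, A. Sinclair, and E. Vigoda, Entropy decay in the Swendsen-Wang dynamics on $\mathbb Z^d$, Ann Appl Probab 32 (2022), 1018–1057.

[5] H. Duminil-Copin and R. Panis, New lower bounds for the (near) critical Ising and $\varphi^4$ models' two-point functions, Commun Math Phys 406 (2025).

[6] W. Feng, H. Guo, and Y. Zhang, An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models, arXiv:2609.26197, 2026.

[7] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, Perfect sampling from rapid mixing, preprint, 2024.

[8] R. B. Griffiths, C. A. Hurst, and S. Sherman, Concavity of magnetization of an Ising ferromagnet in a positive external field, J Math Phys 11 (1970), 790–795.

[9] G. Grimmett, The random-cluster model, Springer, Berlin, 2006.

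[10] G. Grimmett and S. Janson, Random even graphs, Electron J Combin 16 (2009), R46.

[11] H. Guo and M. Jerrum, Random cluster dynamics for the Ising model is rapidly mixing, Ann Appl Probab 28 (2018), 1292–1313.

[12] J. Holm, K. de Lichtenberg, and M. Thorup, Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity, J ACM 48 (2001), 723–760.

[13] M. Huber, A bounding chain for Swendsen-Wang, Random Struct Alg 22 (2003), 43–59.

[14] M. Huber, Nearly optimal Bernoulli factories for linear functions, Combin Probab Comput 25 (2016), 577–591.

[15] M. Jerrum and A. Sinclair, Polynomial-time approximation algorithms for the Ising model, SIAM J Comput 22 (1993), 1087–1116.

[16] X.-J. Li and A. D. Sokal, Rigorous lower bound on the dynamic critical exponents of the Swendsen-Wang algorithm, Phys Rev Lett 63 (1989), 827–830.

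[17] Y. Liu, R. Panis, and G. Slade, The torus plateau for the high-dimensional Ising model, arXiv:2405.17353, 2024.

[18] Y. Long, A. Nachmias, W. Ning, and Y. Peres, A power law of order 1/4 for critical mean field Swendsen-Wang dynamics, Mem Amer Math Soc 232 (2014).

[19] T. Miao, Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold, arXiv:2611.04786, 2026.

[20] C. M. Newman, Inequalities for Ising models and field theories which obey the Lee-Yang theorem, Commun Math Phys 41 (1975), 1–9.

[21] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Struct Alg 9 (1996), 223–252.

[22] M. Sweeny, Monte Carlo study of weighted percolation clusters relevant to the Potts models, Phys Rev B 27 (1983), 4445–4455.

[23] R. H. Swendsen and J.-S. Wang, Nonuniversal critical dynamics in Monte Carlo simulations, Phys Rev Lett 58 (1987), 86–88.

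[24] M. Ullrich, Swendsen-Wang is faster than single-bond dynamics, SIAM J Discrete Math 28 (2014), 37–48.
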